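# Left Relative Strong Convexity: A Tight Lower Bound for Black-Box Bregman Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study left relative strong convexity, a condition that Stonyakin et al. introduced in their inexact-model framework. It bounds the model error from below by the Bregman divergence with exchanged arguments. With condition number $\kappa$, their restarted gradient method needs $O(\kappa\log(1/\varepsilon))$ iterations. We prove a matching lower bound for large $\kappa$ and high dimension. It applies to every deterministic method that accesses the objective and the prox-function through values, gradients, mirror steps and proximal steps of size at most $1/L$. The hard objective is smooth and has an exact linear model. The main new ingredient is a prox-function whose zones of high curvature move with the progress of the method. For general convex models we also show that, even with an explicit prox-function known in advance, a deterministic method can gain at most a factor $O(\log\kappa)$ in high dimension.

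## 1 Introduction

Our subject is the problem

$$f(x)\to\min_{x\in Q}\tag{1}$$

with a convex objective. For a differentiable function $g$ write

$$V_g[y](x)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle ,$$

and let $V=V_d$ be the divergence of a convex prox-function $d$. In [1, Appendix D], Stonyakin et al. treat objectives with a model $\psi$ such that

$$\mu V[x](y)\le f(x)-f(y)-\psi(x,y)\le LV[y](x)\qquad\forall x,y\in Q.\tag{2}$$

The first inequality is called *left* relative strong convexity. The usual, or *right*, condition [3] has $V[y](x)$ in its place. Let $\kappa=L/\mu$ and $V[x_0](x_*)\le R^2$, and suppose $\psi(\cdot,x_*)\ge0$. Their restarted gradient method finds $\hat x$ with $V[\hat x](x_*)\le\varepsilon$ in

$$\lceil4\kappa\rceil\,\lceil\log_2(R^2/\varepsilon)\rceil\tag{3}$$

iterations. If the upper bound in (2) is a squared norm in which $d$ is 1-strongly convex, they obtain $\sqrt\kappa$ in place of $\kappa$. We ask whether (3) can be improved under (2) alone.

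The known obstacles to acceleration under relative smoothness [2, 3] do not answer this question. Dragomir, Taylor, d'Aspremont and Bolte [4] proved that the rate $1/N$ is optimal for linear-span methods with oracle access to $d$, but their objective is not strongly convex. Aguirre and Ostrovskii [5] proved an $\Omega(L/N)$ bound for the entropy, but no objective satisfies (2) for the entropy. Accelerated Bregman methods such as [6, 7] have guarantees that depend on further geometric quantities. The only earlier lower bound we know for the class (2) is the Euclidean one, of order $\sqrt\kappa\log(1/\varepsilon)$ [8, 10].

The **first goal** of this paper is to show that (3) is optimal up to an absolute constant when $d$ is given by an oracle, as in [4] (Theorem 1). The method must be deterministic, but its queries are arbitrary.

The **second goal** is to bound the possible gain when $d$ is completely known. For general models and a power prox-function we prove a lower bound of order $(\kappa/\log\kappa)\log(1/\varepsilon)$ (Theorem 2).

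Several tools are borrowed. Maxima of shifted coordinates and resisting oracles go back to [8]. Smoothed maxima are used in [9, 11], and the rotation argument is standard [8, 12]. From [4] we take the idea of defining $d$ as $f$ plus a sharply curved term that holds back the mirror step. Theorem 2 hides coordinates of small mass, as in [5]. The new part is the block constructed in Appendix A.

## 2 Lower Bounds for Minimization

### 2.1 Definitions and Examples

**Definition 1.** A *model* is a function $\psi(x,y)$ that is convex in $x$ and satisfies $\psi(y,y)=0$. The *linear model* is $\psi(x,y)=\langle\nabla f(y),x-y\rangle$.

We take the errors $\delta,\tilde\delta$ of [1] to be zero, which only strengthens a lower bound. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes absolute constants whose value may change from line to line.

**Lemma 1.** *Condition (2) implies $V[x](y)\le\kappa V[y](x)$. For the linear model it also implies that $f-\mu d$ is convex, and that*

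$$V_f[y](x)\ge\mu\int_0^1\frac{V[y]\big(y+t(x-y)\big)}{t^2}\,dt .\tag{4}$$

*Proof.* The first claim is immediate. Adding the left inequalities for $(x,y)$ and $(y,x)$ shows that $\nabla f-\mu\nabla d$ is monotone.

Put $y_t=y+t(x-y)$ and $\phi(t)=V_f[y](y_t)$. Then

$$t^2\big(\phi(t)/t\big)'=V_f[y_t](y)\ge\mu V[y](y_t).$$

Since $\phi(t)/t\to0$ as $t\to0$, integration gives (4). ∎

Thus, for the linear model, the left condition implies the right one. It also forces the symmetry coefficient of $d$ (see [2, 13]) to be at least $1/\kappa$.

**Example 1. Entropy.** Fix $y$ inside the simplex and let $x$ approach the boundary. Then $V[x](y)\to\infty$ while $V[y](x)$ stays bounded, so (2) cannot hold.

**Example 2. Power prox-function.** Let $d(x)=\sum_i x_i^{1+\alpha}$ on the nonnegative orthant, with $0<\alpha\le1$. By the weighted AM–GM inequality,

$$V[y](x)-\alpha V[x](y)=(1+\alpha)\sum_i x_i^\alpha\big[(1-\alpha)x_i+\alpha y_i-x_i^{1-\alpha}y_i^\alpha\big]\ge0 .$$

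### 2.2 Prox-Function Given by an Oracle

**Definition 2.** A *black-box Bregman method* on $Q=\mathbb R^D$ is a deterministic algorithm that knows $L,\mu,R$ and may make two kinds of calls:

1. For any $x\in\mathbb R^D$, it receives $f(x),\nabla f(x),d(x),\nabla d(x)$.
2. For any $\xi\in\mathbb R^D$ and $t\in[0,1/L]$, it receives $\arg\min_x\{d(x)+tf(x)-\langle\xi,x\rangle\}$.

After at most $N$ calls it outputs an arbitrary point $\hat x$.

A call of the second kind is a mirror step if $t=0$ and an exact Bregman proximal step if $t>0$.

**Theorem 1.** *There are absolute constants $C,\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $R>0$, $N\ge1$ and $D\ge2N+\kappa$. For every black-box Bregman method with $N$ calls there are strongly convex functions $f,d$ on $\mathbb R^D$, with Lipschitz gradients, such that (2) holds for the linear model, $V[0](x_*)=R^2$, and*

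$$\frac{f(\hat x)-f(x_*)}{\mu}\ \ge\ V[\hat x](x_*)\ \ge\ \frac{R^2}{12}\exp\Big(-\frac{CN}{\kappa}\Big).$$

**Remark 1.** A gradient iteration with step $1/L$ takes two calls. Hence, for $\kappa\ge\kappa_0$ and $\varepsilon\le R^2/24$, the dimension-free complexity in the sense of Definition 2 is $\Theta(\kappa\log(R^2/\varepsilon))$. By Lemma 1, the same instances show that the rate $(1-1/\kappa)^N$, proved in [1, 3] under the right condition, is optimal up to a constant in the exponent.

**Remark 2.** We describe the construction informally. To slow a method down for $n$ steps, one places each undiscovered coordinate on a smoothed kink of $d$, of width at most about $1/n$. The divergence along the segment to $x_*$ then grows linearly for $t\in[1/n,1]$. By (4), this forces $\log n$ times more convexity on $f$ than the right condition does, and a logarithm is lost.

We therefore make the kink in coordinate $j$ sharp only when the preceding coordinates are already large. A coordinate that is $\rho n$ places ahead of the method sees a kink of width about $\rho^3$. The factor $\log n$ is then replaced by $\int_0^1\log(\rho^{-3})\,d\rho=3$.

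The curvature of $f$ must follow these moving kinks without revealing hidden coordinates. A smoothed maximum of separable functions achieves this, but it needs kinks of its own at a smaller scale. We use a geometric sequence of scales, and the last one is weak enough to be handled directly.

### 2.3 Prox-Function Known in Advance

Now the method knows $Q$ and $d$. A query at $y\in Q$ returns $f(y)$ and the whole function $\psi(\cdot,y)$.

**Theorem 2.** *Let $\kappa=L/\mu$ be sufficiently large and let $N\ge1$. For all sufficiently large $D$, depending on $\kappa$ and $N$, take*

$$Q=\Big\{x\in\mathbb R^D_+:\sum_i x_i\le1\Big\},\qquad d(x)=\sum_i x_i^{1+1/\ln\kappa}.$$

*For every deterministic method with $N$ queries there are a convex $f$ and a model $\psi$, satisfying (2) and $\psi(\cdot,x_*)\ge0$, such that the output $\hat x\in Q$ obeys*

$$V[\hat x](x_*)\ge\frac14\Big(1-\frac{48\ln\kappa}{\kappa}\Big)^N V[0](x_*)>0 .$$

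## 3 Concluding remarks

For the linear model, exchanging the arguments of the divergence gives a stronger assumption. Theorem 1 shows that it does not improve the order of the worst-case black-box complexity. In particular, the $\sqrt\kappa$ bound of [1] does not extend from norm smoothness to relative smoothness.

Both theorems concern deterministic methods. The constants in Theorem 1 are large and have not been optimized. We do not know whether the logarithmic gap in Theorem 2 can be closed when the prox-function is known.

## Appendix A. The Basic Block

Throughout, $n$ exceeds a suitable absolute constant, and vectors have coordinates $0,\dots,n$. Put

$$\eta=n^{-2},\qquad \nu=\frac1{12n},\qquad \rho_l=\frac ln,\qquad \bar x=(1,\dots,1,\tfrac14).$$

**Proposition 1.** *There are convex functions $F,H$ on $\mathbb R^{n+1}$, with Lipschitz gradients, that have the following properties.*

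*(i) The Lipschitz constant of $\nabla F$ is at most $Cn$. The function $H$ is independent of $x_0$ and even in each variable, and $V_H[y](x)\ge\frac1{13}\sum_{j\ge1}(x_j-y_j)^2$.*

*(ii) $V_H[x](y)\le Cn\,V_F[y](x)$ for all $x,y$.*

*(iii) Let $0\le m\le n$. If $x_l=0$ for $l>m$ and $0\le x_m\le4\eta$, then $\partial_jF(x)=0$ for $j>m$. Also $\nabla F(0)=0$.*

*(iv) Let $1\le m\le n$ and $x_l=0$ for $l>m$. If $x_m=0$, then $\partial_mF(x)\le0$. If $x_m=\eta$, then $\partial_m(H+aF)(x)>0$ for all $a\in[0,2]$.*

*(v) $\nabla F(\bar x)=Se_0-Te_n$, where $0<S\le1$ and $S\le T\le2S$.*

The proof uses three lemmas.

### A.1 Moving kinks

Fix an even $C^2$ function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Let $B=\max\{1,\max|b''|\}$. For $1\le j\le n$ define

$$s_j(u)=\eta+\frac1n\sum_{i=1}^{j-1}\rho_{j-i}^2\,b\Big(\frac{u_i}{\rho_{j-i}}\Big),\qquad r_j(u)=\sqrt{u_j^2+s_j(u)^2},$$

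and set

$$H_0(u)=\sum_{j=1}^n\big(r_j(u)+Bu_j^2\big).$$

Here $s_j$ is the width of the kink in coordinate $j$. It equals $\eta$ when $u_i\ge\rho_{j-i}$ for all $1\le i<j$. In this subsection only, norms omit coordinate $0$.

**Lemma 2.** *The function $H_0$ is even in each variable, has a bounded Hessian, and is $B$-strongly convex in $u_1,\dots,u_n$. If $u_j\ge0$, then $\partial_jH_0(u)\ge u_j/r_j(u)$. For $v=x-y$,*

$$V_{H_0}[x](y)\le36B\int_0^1(1-t)\sum_{j=1}^n v_j^2\Big(1+\frac1{r_j(y+tv)}\Big)dt .\tag{5}$$

*Proof.* Evenness is clear. Let dots denote derivatives along the line $y+tv$, and put $h=B\|v\|^2/n$. Then $|\ddot s_j|\le h$. Since $s_j\ge0$ on the whole line, Taylor's formula gives $\dot s_j^2\le2hs_j$. At a point $u$ of the line,

$$\ddot r_j=\frac{(v_js_j-u_j\dot s_j)^2}{r_j^3}+\frac{s_j}{r_j}\ddot s_j,\qquad\text{so}\qquad -h\le\ddot r_j\le\frac{v_j^2}{r_j}+3h .\tag{6}$$

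This proves strong convexity and, since $r_j\ge\eta$, boundedness of the Hessian. The bound on $\partial_jH_0$ follows from $|\partial_js_l(u)|\le B|u_j|/n$.

Let $\bar r_j$ be the maximum of $r_j$ over $t\in[0,1]$. On this interval $|\dot r_j|\le A:=|v_j|+\sqrt{2h\bar r_j}$. We claim that

$$\dot r_j(1)-\dot r_j(0)\le 8v_j^2/\bar r_j+16h .$$

If $A\ge\bar r_j/2$, the left side is at most $2A\le4A^2/\bar r_j$, which gives the claim. Otherwise $r_j\ge\bar r_j/2$ on $[0,1]$, and the claim follows from (6). Summing over $j$,

$$V_{H_0}[x](y)\le\langle\nabla H_0(x)-\nabla H_0(y),v\rangle\le18B\|v\|^2+8\sum_jv_j^2/\bar r_j .$$

This implies (5). ∎

### A.2 A chain that follows the kinks

For $\sigma>0$, let $\omega_\sigma$ be the even $C^2$ function with

$$\omega_\sigma(0)=0,\qquad \omega_\sigma''(a)=\frac{(1-|a|)_+}{|a|+\sigma}.$$

It is nonnegative, convex, and nonincreasing in $\sigma$. Put $\Lambda(\sigma)=\omega_\sigma'(1)$. Then

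$$|\omega_\sigma'|\le\Lambda(\sigma)\le\ln(1+1/\sigma),\qquad 1+\omega_\sigma''(a)\ge\frac1{|a|+\sigma}.\tag{7}$$

Let $\lambda=\Lambda(\eta)$, so that $\lambda\sim2\ln n$. For $1\le l\le n$ define

$$\sigma_l=\begin{cases}\eta,&\rho_l\le1/\lambda,\\ \rho_l^3,&\rho_l>1/\lambda.\end{cases}$$

For large $n$ this sequence is nondecreasing. Since $\sum_{l=1}^n\ln(n/l)\le n$, we have $\sum_l\Lambda(\sigma_l)\le n+n\ln2+3n\le5n$. Therefore

$$\nu\sum_{l=1}^n\big(\Lambda(\sigma_l)+1\big)\le\tfrac12 .\tag{8}$$

Let $\zeta(a)=\omega_\eta(a)-(\lambda+1)a$. Then $\zeta(0)=0$ and $-2\lambda-1\le\zeta'\le-1$, with $\zeta'=-1$ on $[1,\infty)$. Moreover $\zeta(a)\ge-|a|-1$, because $\lambda a-\omega_\eta(a)\le\int_0^1t\,\omega_\eta''(t)\,dt\le1$.

For $0\le k\le n$ define the convex function

$$P_k(u)=u_0-u_k-2\rho_k+\nu\sum_{j=1}^k\zeta(u_j)+\nu\sum_{j=k+1}^n\omega_{\sigma_{j-k}}(u_j).$$

For $k<j$,

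$$P_j-P_k=u_k-u_j-2\rho_{j-k}-\nu\sum_{l=k+1}^j(\omega_{\sigma_{l-k}}-\zeta)(u_l)+\nu\sum_{l>j}(\omega_{\sigma_{l-j}}-\omega_{\sigma_{l-k}})(u_l).\tag{9}$$

The last sum is nonnegative, so (8) gives

$$P_j-P_k\ge u_k-u_j-3\rho_{j-k}-\tfrac12\max_{k<l\le j}|u_l| .\tag{10}$$

Introduce the Hilbert norm

$$|z|_\circ^2=\sum_{k=0}^nz_k^2+\frac1n\sum_{j=1}^n\Big(\sum_{k\ge j}z_k\Big)^2$$

and the smoothed maximum

$$G(u)=\max\Big\{\sum_kp_kP_k(u)-\frac1{4n}|p|_\circ^2:\ p\ge0,\ \sum_kp_k=1\Big\}.$$

The maximizer $p(u)$ is unique. Hence $G$ is convex and differentiable, with $\nabla G(u)=\sum_kp_k(u)\nabla P_k(u)$.

Call $k$ *active* at $u$ if $p_k(u)>0$. On the simplex, the partial derivatives of $\frac1{4n}|p|_\circ^2$ lie in $[0,1/n]$. The optimality conditions therefore give

$$k\text{ active}\quad\Longrightarrow\quad P_k(u)\ge P_j(u)-1/n\ \text{ for all }j.\tag{11}$$

**Lemma 3.** *The gradient of $G$ is $9n$-Lipschitz. Suppose that $u_l=0$ for $l>m$ and $0\le u_m\le\frac1{2n}$. Then no $k>m$ is active. If in addition $m\ge1$ is active, then $s_m(u)=\eta$.*

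*Proof.* Let $\sum_kz_k=0$. Coordinate $0$ of $\sum_kz_k\nabla P_k(u)$ is $-z_0$, and coordinate $j\ge1$ is

$$-z_j+\nu\zeta'(u_j)\sum_{k\ge j}z_k+\nu\sum_{k<j}z_k\,\omega_{\sigma_{j-k}}'(u_j).$$

For large $n$ we have $\nu(2\lambda+1)\le\frac1{2\sqrt n}$. Together with (8) and Young's convolution inequality, this gives

$$\Big\|\sum_kz_k\nabla P_k(u)\Big\|\le2|z|_\circ\quad\text{for every }u.$$

Take $z=p(u)-p(u')$. The optimality conditions imply

$$\frac1{2n}|z|_\circ^2\le\sum_kz_k\big(P_k(u)-P_k(u')\big)\le2|z|_\circ\|u-u'\| .$$

Each $\nabla P_k$ is Lipschitz with constant $\nu/\eta\le n$. Hence

$$\|\nabla G(u)-\nabla G(u')\|\le2|z|_\circ+n\|u-u'\|\le9n\|u-u'\| .$$

Now let $u$ be as in the statement. For $k>m$, (9) gives $P_k-P_m=u_m-2\rho_{k-m}<-1/n$, so $k$ is not active. If $m$ is active, (9) and (11) give, for $i<m$,

$$u_i\ge u_m+\rho_{m-i}+\nu\sum_{l=i+1}^m(\omega_{\sigma_{l-i}}-\zeta)(u_l).$$

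The summands are nonnegative at nonnegative arguments. Downward induction on $i$ yields $u_i\ge\rho_{m-i}$ for all $i<m$. Thus $s_m(u)=\eta$. ∎

Say that a function has *curvature* $(c_1,\dots,c_n)\ge0$ at a point if some $C^2$ minorant touches it there and has Hessian $\operatorname{diag}(0,c_1,\dots,c_n)$ at that point. Curvatures add, and every convex function has curvature $0$ everywhere.

**Lemma 4.** *Suppose that $|u_l|\le u_k+1/\lambda$ for all $0\le k<l\le n$. Then $G$ has a curvature at $u$ satisfying*

$$c_j+\nu\ge\frac{\nu}{100\,r_j(u/50)},\qquad 1\le j\le n.$$

*Proof.* Use the minorant obtained by freezing $p=p(u)$. It suffices to prove the bound for the Hessian of each active $P_k$.

The $j$-th diagonal entry of this Hessian is $\nu\omega_\sigma''(u_j)$, where $\sigma=\eta$ for $j\le k$ and $\sigma=\sigma_{j-k}$ for $j>k$. We have $|u_j|\le50r_j(u/50)$. By (7), it is therefore enough to show

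$$\sigma\le50\,r_j(u/50).\tag{12}$$

This is clear if $\sigma=\eta$. Otherwise $\sigma=\rho^3$ with $\rho=\rho_{j-k}>1/\lambda$. If $|u_j|\ge\rho$, then $\sigma\le|u_j|$ and (12) holds.

Assume $|u_j|<\rho$, and put $w=\max_{k<l\le j}|u_l|$. By (10) and (11), $u_k\le5\rho+w/2$. By hypothesis, $w\le u_k+\rho$. Hence $w\le12\rho$.

Since $j-k>n/\lambda\ge2$, at least $(j-k)/3$ integers $i$ satisfy $k<i\le(j+k)/2$. For each of them, $\rho_{j-i}\ge\rho/2$ and $|u_i|/50\le\rho/4\le\rho_{j-i}/2$. So the corresponding value of $b$ in $s_j(u/50)$ equals $1$. It follows that $s_j(u/50)\ge\rho^3/12$, which proves (12). ∎

### A.3 Proof of Proposition 1

Let $\theta_i=50^{-i}$, and let $I$ be the least index with $\theta_I\le1/\lambda$. Then $\theta_I>1/(50\lambda)$. Put

$$S=\sum_{i=1}^I\theta_i^2,\qquad\gamma=\frac{\theta_I}{\lambda},\qquad\beta=\frac{10(\lambda+1)}{\gamma^2}=O(\ln^5n).$$

Lemma 4 covers nearly monotone vectors, so we add a term for the remaining ones. Let

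$$\mathcal K=\{x_0\ge x_1\ge\dots\ge x_n\ge0\},\qquad \varphi(x)=\sqrt{1+\operatorname{dist}(x,\mathcal K)^2}-1 .$$

The function $\varphi$ is convex. Its gradient is $w/\sqrt{1+\|w\|^2}$ with $w=x-\Pi_{\mathcal K}x$, so it has norm at most $1$ and is $1$-Lipschitz. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,t_+\}$. Set

$$W(x)=\chi\Big(\beta\varphi(x)+\frac1n\sum_{j=1}^n\omega_\eta(x_j)-\lambda\Big),\qquad Z(x)=\frac{\nu S}2\sum_{j=1}^n\Big(\frac{x_j^2}2+\frac{\omega_\eta(x_j)}\lambda\Big).$$

The functions of the proposition are

$$F(x)=\sum_{i=1}^I\theta_i^3\,G(x/\theta_i)+W(x)+Z(x),\qquad H(x)=8\sum_{i=1}^I\theta_i^3\,H_0(x/\theta_i).$$

All the summands are convex.

**Property (i).** The gradient of $W$ is Lipschitz with constant $(\beta+\lambda/\sqrt n)^2+\beta+n\le Cn$. The gradient of $Z$ is Lipschitz with constant at most $n$. The rest follows from Lemmas 2 and 3.

**Property (ii).** We show that at every $x$ the function $F$ has a curvature with

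$$1+\sum_{i=1}^I\frac{\theta_i}{r_j(x/\theta_i)}\le Cn\,c_j,\qquad 1\le j\le n.\tag{13}$$

By (7),

$$\frac{\theta_i}{r_j(x/\theta_i)}\le\frac{2\theta_i}{|x_j|+\eta}\le2\theta_i\big(1+\omega_\eta''(x_j)\big).\tag{14}$$

The function $Z$ has curvature $\frac{\nu S}2\big(1+\omega_\eta''(x_j)/\lambda\big)$, where $S\ge50^{-2}$. Since $\theta_I\le1/\lambda$, this accounts for the constant $1$ and for the term $i=I$ in (13). For the other terms there are two cases.

*Case 1: $|x_l|\le x_k+\gamma$ for all $k<l$.* Lemma 4 applies to $x/\theta_{i+1}$ for every $1\le i<I$. Hence $\theta_{i+1}^3G(\cdot/\theta_{i+1})$ has a curvature $(c_{j,i})_j$ at $x$ with

$$\frac{\theta_i}{r_j(x/\theta_i)}\le5000\Big(\frac{c_{j,i}}\nu+\theta_{i+1}\Big).$$

Sum over $i$, and use $Z$ once more for the bounded sum of the $\theta_{i+1}$. This gives (13).

*Case 2: $|x_l|>x_k+\gamma$ for some $k<l$.* Then $\operatorname{dist}(x,\mathcal K)\ge\gamma/2$ and $\varphi(x)\ge\gamma^2/10$. So the argument of $\chi$ in $W(x)$ is at least $1$. Replacing $\chi$ and $\varphi$ by their tangents shows that $W$ has curvature $\omega_\eta''(x_j)/n$ at $x$. Now (13) follows from (14).

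To conclude, let $v=x-y$. The function $t\mapsto F(y+tv)$ has a Lipschitz derivative. Wherever its second derivative exists, it is at least that of any touching minorant. Taylor's formula and (13) give

$$\int_0^1(1-t)\sum_{j=1}^nv_j^2\Big(1+\sum_{i=1}^I\frac{\theta_i}{r_j((y+tv)/\theta_i)}\Big)dt\le Cn\,V_F[y](x).$$

By (5), applied at each scale, $V_H[x](y)$ is at most $C$ times the left side.

**Property (iii).** Replacing a tail of a vector of $\mathcal K$ by zeros keeps it in $\mathcal K$. So if a tail of $x$ vanishes, the same tail of $\Pi_{\mathcal K}x$ vanishes. Consequently,

$$x_l=0\text{ for all }l\ge j\quad\Longrightarrow\quad\partial_jW(x)=\partial_jZ(x)=0 .\tag{15}$$

For large $n$ we have $4\eta/\theta_I\le\frac1{2n}$, so Lemma 3 applies at every scale. Only indices $k\le m$ are active. For these, $\partial_jP_k=\nu\omega_{\sigma_{j-k}}'(0)=0$ when $j>m$. At $x=0$ only $k=0$ is active, and $\nabla P_0(0)=0$.

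**Property (iv).** Again only indices $k\le m$ are active. If $x_m=0$, then $\partial_mP_k=0$ for $k<m$ and $\partial_mP_m<0$. With (15), this gives $\partial_mF(x)\le0$.

Let $x_m=\eta$. By (15) and convexity, $\partial_mW(x)$ and $\partial_mZ(x)$ are nonnegative. Fix a scale and put $u=x/\theta_i$. Then $u_m\ge\eta$, and $\partial_mH_0(u)>0$ by Lemma 2.

If $m$ is not active at $u$, then $\partial_mG(u)\ge0$. If $m$ is active, Lemma 3 gives $s_m(u)=\eta$, and therefore

$$\partial_mH_0(u)\ge1/\sqrt2,\qquad\partial_mG(u)\ge-1-\nu(2\lambda+1)\ge-2 .$$

In both cases $\partial_m(8H_0+aG)(u)>0$. Summing over the scales proves the claim.

**Property (v).** At $u=\bar x/\theta_i$, inequality (10) gives $P_n-P_k\ge\frac1{4\theta_i}-3>1$ for all $k<n$. So only $n$ is active. All coordinates of $u$ exceed $1$, hence

$$\nabla G(u)=e_0-e_n-\nu\sum_{j\ge1}e_j .$$

Since $\bar x\in\mathcal K$ and $\omega_\eta(\bar x_j)\le\lambda$, we have $\nabla W(\bar x)=0$. Finally, $\partial_jZ(\bar x)=\nu S$ for $1\le j<n$, and $0\le\partial_nZ(\bar x)\le\nu S$. Adding these gradients gives (v). ∎

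## Appendix B. Proof of Theorem 1

We join $M$ blocks in series. For $x=(x_0,\dots,x_{Mn})$ put

$$x^{(l)}=(4x_{ln},\,x_{ln+1},\dots,x_{ln+n}),\qquad 0\le l<M .$$

Let $q=T/(4S)\in[\frac14,\frac12]$, and define

$$f_0(x)=\tfrac12(4x_0-1-S)^2+\sum_{l=0}^{M-1}q^lF(x^{(l)})+8Sq^Mx_{Mn}^2,$$

$$d_0(x)=f_0(x)+\sum_{l=0}^{M-1}q^lH(x^{(l)}).$$

Let $z_*$ have coordinate $\frac14$ at the multiples of $n$ and $1$ elsewhere. Then $z_*^{(l)}=\bar x$ for every $l$. By (v) and the identity $4qS=T$, we have $\nabla f_0(z_*)=0$.

**Lemma 5.** *The functions $f_0,d_0$ are strongly convex. There is an absolute constant $C_0\ge3$ such that*

$$\frac1{C_0n}V_{d_0}[x](y)\le V_{f_0}[y](x)\le V_{d_0}[y](x).$$

*Proof.* The right inequality holds because $H$ is convex. Put $v=x-y$ and $E=V_{f_0}[y](x)$. By (ii) and (i),

$$\sum_lq^lV_H[x^{(l)}](y^{(l)})\le CnE,\qquad\sum_lq^l\|v^{(l)}\|^2\le CnE .\tag{16}$$

In the second sum, the entry $4v_{ln}$ is controlled by block $l-1$, which has larger weight. For $l=0$ it is controlled by the first term of $f_0$. In particular, $f_0$ and $d_0$ are strongly convex.

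A convex function $g$ with $\ell$-Lipschitz gradient on the whole space satisfies $\|\nabla g(x)-\nabla g(y)\|^2\le2\ell\,V_g[y](x)$ [10, Theorem 2.1.5]. Therefore

$$V_g[x](y)\le\langle\nabla g(x)-\nabla g(y),x-y\rangle\le\ell\,V_g[y](x)+\tfrac12\|x-y\|^2 .$$

Apply this to each copy of $F$, with $\ell=Cn$, and use (16). The two quadratic terms of $f_0$ have symmetric divergences. We obtain $V_{f_0}[x](y)\le CnE$. Adding the first inequality of (16) completes the proof. ∎

Let $E_m=\{x:\ x_j=0\text{ for }j>m\}$.

**Lemma 6.** *Let $1\le m\le Mn$. Both $\nabla f_0$ and $\nabla d_0$ map $E_{m-1}$ into $E_m$. If $\xi\in E_{m-1}$ and $t\in[0,1]$, then the minimizer of $\Phi=d_0+tf_0-\langle\xi,\cdot\rangle$ lies in $E_m$.*

*Proof.* Apply (iii) to each block, and use the evenness of $H$. This gives

$$x\in E_m,\ \ 0\le x_m\le\eta\quad\Longrightarrow\quad\nabla f_0(x),\nabla d_0(x)\in E_m .\tag{17}$$

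The first claim is the case $x_m=0$.

Let $z$ minimize $\Phi$ over $E_m$, and vary only its $m$-th coordinate. If $ln<m\le ln+n$, this coordinate enters through $q^l\big(H+(1+t)F\big)(x^{(l)})$. When $m=ln+n$, it also enters through a positive multiple of $F(4x_m,0,\dots,0)$ or of $x_m^2$. That extra term is convex and has zero derivative at $0$.

By (iv), the derivative of $\Phi$ in this coordinate is nonpositive at $0$ and positive at $\eta$. Strict convexity gives $0\le z_m\le\eta$. By (17), $\nabla\Phi(z)\in E_m$. This gradient is also orthogonal to $E_m$, so it vanishes. ∎

*Proof of Theorem 1.* We may take $L=1$. The value of $R$ can be adjusted by multiplying $f$ and $d$ by a common constant. Choose

$$n=\lfloor\kappa/C_0\rfloor,\qquad M=\lceil N/n\rceil+1 .$$

For a matrix $U$ with orthonormal columns $u_0,\dots,u_{Mn}\in\mathbb R^D$, put $x^\perp=x-UU^\top x$ and

$$f(x)=f_0(U^\top x)+\tfrac12\|x^\perp\|^2,\qquad d(x)=d_0(U^\top x)+\tfrac12\|x^\perp\|^2 .$$

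By Lemma 5, this pair satisfies (2). The minimizer is $x_*=Uz_*$, and $V[0](x_*)$ does not depend on $U$.

We choose the columns during the run, starting from an arbitrary unit vector $u_0$. At call $m$, choose $u_m$ orthogonal to the earlier columns and to the vector arguments ($x$ or $\xi$) of calls $1,\dots,m$. After the last call, choose the remaining columns orthogonal to all arguments and to $\hat x$. There is enough room, because

$$Mn+N+2\le2N+2n+2\le D .$$

For the argument $w$ of call $m$ we then have $U^\top w\in E_{m-1}$. The answer to a call of the second kind is $Uz+\xi^\perp/(1+t)$, where $z$ minimizes $d_0+tf_0-\langle U^\top\xi,\cdot\rangle$. By Lemma 6, the answer to either kind of call is determined by $u_0,\dots,u_m$. So all answers are consistent with the final pair $(f,d)$.

Since $(M-1)n\ge N$, the last $n$ coordinates of $U^\top\hat x$ vanish. Put $\Delta=V_H[0](\bar x)$, which is at least $2$ by (i). Then

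$$V[\hat x](x_*)\ge q^{M-1}\Delta .$$

On the other hand, $V_{f_0}[0](z_*)\le-\langle\nabla f_0(0),z_*\rangle=1+S\le2$. Hence

$$V[0](x_*)\le2+\Delta\sum_lq^l\le3\Delta .$$

Combining these bounds,

$$\frac{V[\hat x](x_*)}{V[0](x_*)}\ge\frac13\,4^{-\lceil N/n\rceil}\ge\frac1{12}\,e^{-CN/\kappa}.$$

Finally, (2) with $x=\hat x$ and $y=x_*$ gives $f(\hat x)-f(x_*)\ge\mu V[\hat x](x_*)$. ∎

## Appendix C. Proof of Theorem 2

The notation of this appendix is independent of the previous two. Take $L=1$ and put

$$\alpha=\frac1{\ln\kappa},\qquad p=1+\alpha,\qquad a=\frac{\ln\kappa}\kappa,\qquad\gamma=48a,\qquad J=N+\lceil1/\gamma\rceil .$$

For large $\kappa$ we have $p\le2$ and $\gamma<1$. Let $z_k=J^{-1}(1-\gamma)^{(k-1)/p}$. Choose $\tau>0$ with $p\tau^\alpha\le\frac12(\gamma z_J/2)^\alpha$, and let $D\ge J+1/\tau$.

The $i$-th summand of $V[y](x)$ is $x_i^p+\alpha y_i^p-py_i^\alpha x_i$. By the choice of $\tau$,

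$$y_i\le\tau,\ \ x_i\ge\gamma z_J/2\quad\Longrightarrow\quad\text{this summand is at least }x_i^p/2 .\tag{18}$$

**The objective.** For distinct indices $i_1,\dots,i_J$ and $1\le k\le J+1$, define

$$\ell_k(x)=\frac1{12}z_k^\alpha(z_k-x_{i_k})+ap\sum_{j<k}z_j^\alpha(z_j-x_{i_j}),$$

where the first term is omitted for $k=J+1$. Set

$$f=a\,d+\max_{k\le J+1}\ell_k,\qquad x_*=\sum_{k\le J}z_ke_{i_k}\in Q .$$

Every $\ell_k$ vanishes at $x_*$, and $a\,d+\ell_{J+1}=a\,d(x_*)+aV[x_*](\cdot)$. So $x_*$ is the unique minimizer.

Let $l>k$. We have $\sum_{k\le j<l}z_j^p=(z_k^p-z_l^p)/\gamma$ and $ap/\gamma\le\frac1{24}$. Hence, for $x\ge0$,

$$\ell_l(x)-\ell_k(x)\le\frac1{12}z_k^\alpha x_{i_k}-\frac1{24}(z_k^p-z_l^p)\le\frac1{12}z_k^\alpha\Big(x_{i_k}-\frac{\gamma z_k}2\Big).$$

If the right side is positive, then $x_{i_k}\ge\gamma z_k/2\ge z_k/\kappa$, and so $z_k^\alpha\le e\,x_{i_k}^\alpha$. With (18), this gives

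$$\ell_l(x)-\ell_k(x)\le\tfrac12V[y](x)\qquad\text{whenever }l>k\text{ and }y_{i_k}\le\tau .\tag{19}$$

**The oracle.** We may assume that the method makes $N$ distinct queries. At the $k$-th query $y$, choose an unused index $i_k$ with $y_{i_k}\le\tau$. One exists because $y\in Q$ and at least $1/\tau$ indices are unused. Return $m_y(y)$ and $\psi(\cdot,y)=m_y(\cdot)-m_y(y)$, where

$$m_y(x)=a\big(d(y)+\langle\nabla d(y),x-y\rangle\big)+\max_{j\le k}\ell_j(x).$$

At points that are never queried, use the same formula with $k=J+1$. However the later indices are chosen, Example 2 and (19) give

$$\frac1\kappa V[x](y)\le aV[y](x)\le f(x)-m_y(x)\le\Big(a+\frac12\Big)V[y](x)\le V[y](x).$$

In particular $m_y(y)=f(y)$, so (2) holds. Since $\tau<z_J$, the point $x_*$ is not a query point. Therefore $m_{x_*}\ge a\,d(x_*)=f(x_*)$, which means $\psi(\cdot,x_*)\ge0$.

**The output.** Choose $i_{N+1},\dots,i_J$ among the unused indices with $\hat x_i\le\tau$. By (18),

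$$V[\hat x](x_*)\ge\frac12\sum_{k=N+1}^Jz_k^p\ge\frac{1-e^{-1}}2\,(1-\gamma)^N\,\frac{z_1^p}\gamma .$$

Since $0<V[0](x_*)=\sum_{k\le J}z_k^p\le z_1^p/\gamma$, the theorem follows. ∎
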